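# A Randomized Spectral Three-Term Conjugate Gradient Method with Unrestricted Strong Wolfe Steps: Complexity and Ordinary Saddle Points of Order at Most Five

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the spectral three-term conjugate gradient (CG) method of Cao, Liu, Mei, Li and Yang, with its direction oriented downhill and replaced, with probability η, by a uniformly random direction. The line search may return any strong Wolfe step, however long, but cannot see future random draws. For the first of the method's two spectral parameters, and for functions bounded below with Lipschitz gradient, we prove that the gradients are almost surely square summable and that the expected iteration complexity is O(ε⁻²). This includes η = 0. For the second parameter and η = 0, we disprove the published convergence theorem. When η > 0 and the dimension is at least two, an infinite run almost surely has two further properties. It has a second-order stationary cluster point if the function is C² with a bounded level set. It also has no cluster point at an ordinary saddle of order at most five, meaning a saddle whose leading Taylor form has degree at most five and no nonzero critical point. Five is best possible: if the Wolfe constants satisfy ρ ≤ σ/6, a strong Wolfe search can trap every descent method at an ordinary saddle of order six.

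**Keywords:** Spectral three-term conjugate gradient; Random direction; Wolfe line search; Global convergence; Degenerate saddle point

## 1 Introduction

Consider the unconstrained optimization problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. CG methods generate iterates

$$x_{k+1}=x_k+\alpha_kd_k,\quad k\ge0. \tag{2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Cao et al. [1] proposed the random spectral three-term CG (RSTTCG) method, whose direction is $-A_{k+1}g_{k+1}$ with

$$A_{k+1}=\theta_kI-\frac{s_ky_k^{\mathrm T}+y_ks_k^{\mathrm T}}{2s_k^{\mathrm T}y_k}+t_k\frac{s_ks_k^{\mathrm T}}{s_k^{\mathrm T}y_k}. \tag{3}$$

Here $t_k$ is random, and two choices of $\theta_k$ are offered. Their main result [1, Theorem 3.2] asserts that

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{4}$$

under strong Wolfe steps, a bounded level set and a Lipschitz gradient. This gives no rate and does not separate minimizers from saddle points.

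Gilbert and Nocedal [2] developed the standard route to Eq. (4), which truncates the CG parameter. Powell [3] and Diao [4] constructed nonconvergent examples for classical untruncated methods. Dai et al. [5] used the strong Wolfe conditions to dispense with sufficient descent, an idea that we borrow. Chan–Renous-Legoubin and Royer [6] and Neumaier et al. [7] obtained complexity bounds for CG methods with restart tests. The dimension-free lower bound for first-order methods has order $\varepsilon^{-2}$ [8].

Lee et al. [9] showed that gradient descent with a small fixed step generically avoids strict saddles, which are stationary points whose Hessian has a negative eigenvalue. They asked about Wolfe line searches. Muşat and Boumal [10] treated a modified Armijo search whose step eventually becomes constant. Jin et al. [11] obtained escape times by perturbing the iterates, and Abramson and Audet [12] derived second-order conditions for direct search from dense sets of directions. These results do not exclude saddles with zero Hessian. Anandkumar and Ge [13] reached third-order stationarity by using third derivatives. We know of no earlier avoidance theorem for saddles with zero Hessian that holds for arbitrary Wolfe steps.

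We orient the RSTTCG direction downhill and, with probability $\eta$, replace it by a uniformly random direction. The strong Wolfe steps are arbitrary, except that they cannot depend on future draws. The contributions are as follows.

◇ For the first choice of $\theta_k$ and every $\eta\in[0,1)$, Eq. (4) improves to $\mathbb E\sum_k\|g_k\|^2\le C(f_0-\inf f)$. Only a lower bound on $f$ and a Lipschitz gradient are needed. For the second choice and $\eta=0$, Eq. (4) can fail.

◇ If $\eta>0$, $n\ge2$ and $f$ is $C^2$ with a bounded level set, an infinite run almost surely has a second-order stationary cluster point. An example shows that this cannot be asserted of every cluster point.

◇ If $\eta>0$ and $n\ge2$, an infinite run almost surely has no ordinary saddle of order at most five as a cluster point (Definition 3.1). Saddles of orders three to five have zero Hessian, and some attract gradient descent from an open set.

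◇ If the Wolfe constants satisfy $\rho\le\sigma/6$, no rule for choosing descent directions extends this guarantee to order six.

Section 2 presents the algorithm, and Section 3 proves the positive results. Section 4 contains an application and three counterexamples. Section 5 concludes.

## 2 Motivation and Algorithm

Fix $0<\underline m<\overline m<\frac12$, and put $\underline\theta=\frac{1-\underline m}{2(1-\overline m)}\in(\frac12,1)$ and $\chi_k=\|y_k\|/\|s_k\|$. The first variant in [1] uses

$$\theta_k=\max\Big\{\underline\theta,\frac{\|s_k\|^2}{s_k^{\mathrm T}y_k}\Big\},\qquad t_k=1+\frac{\theta_k\chi_k}{\sqrt{p_k}}+(1-2\theta_k)\sqrt{p_k}\,\chi_k, \tag{5}$$

where $p_k\in[\underline m,\overline m]$ is random. The second variant uses $\theta_k=\max\{\underline\theta,\ s_k^{\mathrm T}y_k/\|y_k\|^2\}$. Except in Section 4.2, we use Eq. (5).

We do not rely on the analysis in [1]. Its Lemma 2.1 uses $p_k=\cos^2\langle s_k,y_k\rangle$, which need not hold for random $p_k$. Its Lemma 3.3 truncates a parameter that the algorithm does not truncate, and its Lemma 3.4 uses a uniform convexity constant.

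In fact, $A_{k+1}$ can be indefinite. For $s_k=(1,0)$ and $y_k=(1,b)$, its determinant is $t_k-b^2/4$, which is negative for large $b$. We therefore reverse the direction when it points uphill. Positive scaling does not affect the admissible iterates, so we work with

$$h_{k+1}=-\theta_k^{-1}A_{k+1}g_{k+1}.$$

Moreover, directions built from gradients cannot leave a subspace that contains $x_0$ and is invariant under $g$. This motivates the occasional random direction.

**RSTTCG(η) Algorithm**

**Step 0.** Choose $x_0$, $0<\rho<\sigma<1$ and $0\le\eta<1$. Set $d_0=-g_0$ and $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** If $k\ge1$, toss a coin. With probability $1-\eta$, draw $p_{k-1}$ uniformly from $[\underline m,\overline m]$ and set $d_k=\pm h_k$. With probability $\eta$, draw $\xi_k$ uniformly from the unit sphere $\mathbb S$ and set $d_k=\pm\xi_k$. Choose the sign so that $g_k^{\mathrm T}d_k<0$.

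**Step 3.** Choose $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f_{k+1}-f_k\le\rho\alpha_kg_k^{\mathrm T}d_k, \tag{6}$$

$$|g_{k+1}^{\mathrm T}d_k|\le-\sigma g_k^{\mathrm T}d_k. \tag{7}$$

**Step 4.** Set $k:=k+1$ and go to Step 1.

For $\eta=0$, this is the first variant of [1] for as long as that method produces descent directions.

Step 2 is almost surely well defined. If $s_k^{\mathrm T}g_{k+1}=0$, then $g_{k+1}^{\mathrm T}h_{k+1}=-\|g_{k+1}\|^2$. Otherwise $g_{k+1}^{\mathrm T}h_{k+1}$ is strictly monotone in $p_k$, so it vanishes for at most one value.

Let $\mathcal F_k$ be the σ-field generated by everything computed up to and including $x_k$. Throughout, the line search is *non-anticipating*: the draws in Step 2 at iteration $k$ are independent of $\mathcal F_k$. Otherwise it may be adversarial.

If $f$ is bounded below, there is a smallest $\bar\alpha_k>0$ with $g(x_k+\bar\alpha_kd_k)^{\mathrm T}d_k=\sigma g_k^{\mathrm T}d_k$. This step satisfies Eqs. (6)–(7) and gives $g_{k+1}\ne0$. Thus Step 3 can always be carried out, and it can always be done without stopping the algorithm.

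Put

$$u_k=\frac{d_k}{\|d_k\|},\qquad \nu_k=-g_k^{\mathrm T}u_k,\qquad \kappa=\frac{\sigma}{(1-\sigma)\sqrt{\underline m}}.$$

The next lemma replaces sufficient descent.

**Lemma 2.1** If $d_k$ is any descent direction and Eq. (7) holds, then

$$-g_{k+1}^{\mathrm T}h_{k+1}\ge\|g_{k+1}\|^2-\chi_k\nu_k\|g_{k+1}\|, \tag{8}$$

$$\|h_{k+1}\|\le(2+\chi_k+\kappa)\|g_{k+1}\|+\kappa\|g_k\|. \tag{9}$$

**Proof** Drop the index $k$ and write $g_+=g_{k+1}$. By Eq. (7),

$$|s^{\mathrm T}g_+|\le\sigma\nu\|s\|,\qquad s^{\mathrm T}y\ge(1-\sigma)\nu\|s\|>0.$$

Since $p<\frac12<\theta$, Eq. (5) gives $1\le t\le1+\theta\chi/\sqrt{\underline m}$. It also gives $\theta s^{\mathrm T}y\ge\|s\|^2$. Hence

$$-g_+^{\mathrm T}h_{k+1}\ge\|g_+\|^2-\frac{|y^{\mathrm T}g_+|\,|s^{\mathrm T}g_+|}{\|s\|^2}\ge\|g_+\|^2-\chi\nu\|g_+\|.$$

The first two terms of Eq. (3) contribute at most $(1+\chi)\|g_+\|$ to $\|h_{k+1}\|$. The third contributes

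$$\frac{t\,|s^{\mathrm T}g_+|\,\|s\|}{\theta s^{\mathrm T}y}\le\|g_+\|+\frac{\|y\|}{\sqrt{\underline m}}\frac{|s^{\mathrm T}g_+|}{s^{\mathrm T}y}\le\|g_+\|+\kappa(\|g_+\|+\|g_k\|).$$

Adding these bounds proves Eq. (9). □

## 3 Convergence Analysis

Let $\Omega=\{x:f(x)\le f_0\}$.

**Assumption (i).** The function $f$ is bounded below.

**Assumption (ii).** There is $L>0$ with $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\Omega$.

If the algorithm stops, we set $g_k=0$ and $\nu_k=0$ from that index on. The first lemma is the classical Zoutendijk estimate.

**Lemma 3.1** Under Assumptions (i)–(ii),

$$\sum_{k\ge0}\nu_k^2\le\Lambda:=\frac{L(f_0-\inf f)}{\rho(1-\sigma)},\qquad\text{and}\qquad\|g(x)\|^2\le\Lambda\ \text{ on }\Omega.$$

**Proof** Eq. (7) gives $(1-\sigma)\nu_k\le y_k^{\mathrm T}u_k\le L\|s_k\|$. Eq. (6) then gives $f_k-f_{k+1}\ge\rho(1-\sigma)\nu_k^2/L$, and we sum over $k$. The same inequality for one steepest descent step from $x\in\Omega$ proves the second claim. □

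**Theorem 3.1** Suppose that Assumptions (i)–(ii) hold, and let $M=2(1+L+\kappa)$. For every $\eta\in[0,1)$,

$$\mathbb E\sum_{k\ge0}\|g_k\|^2\le\frac{M^2\Lambda}{(1-\eta)^2}. \tag{10}$$

Hence $g_k\to0$ almost surely, and the expected number of iterations with $\|g_k\|>\varepsilon$ is at most $M^2\Lambda(1-\eta)^{-2}\varepsilon^{-2}$. For $\eta=0$, both bounds hold on every well-defined run, without the expectation.

**Proof** Let $I_k=0$ if iteration $k$ uses $\xi_k$, and $I_k=1$ otherwise. When $d_k=\pm h_k$, we have $|g_k^{\mathrm T}h_k|=\nu_k\|h_k\|$. Lemma 2.1 and $\chi_{k-1}\le L$ therefore give

$$I_k\|g_k\|^2\le\nu_k\big[(2+L+\kappa)\|g_k\|+\kappa\|g_{k-1}\|\big]+L\nu_{k-1}\|g_k\|.$$

This also holds for $k=0$, with $g_{-1}=0$ and $\nu_{-1}=0$. Put $S_N=\sum_{k\le N}\|g_k\|^2$. By the Cauchy inequality and Lemma 3.1,

$$\sum_{k\le N}I_k\|g_k\|^2\le M\sqrt{\Lambda S_N}.$$

For $\eta=0$, this says $S_N\le M^2\Lambda$. In general, $g_k$ is determined before the coin is tossed, so Jensen's inequality gives

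$$(1-\eta)\,\mathbb ES_N\le M\sqrt{\Lambda\,\mathbb ES_N}.$$

Lemma 3.1 shows that $\mathbb ES_N$ is finite. Rearranging and letting $N\to\infty$ proves Eq. (10). □

We next record the only property of the random directions that the saddle point arguments need. Let $\omega$ be the uniform probability measure on $\mathbb S$.

**Lemma 3.2** Let $\eta>0$. Let $G\subset\mathbb R^n\times\mathbb S$ be a Borel set whose sections $G_x=\{v:(x,v)\in G\}$ satisfy $G_x=-G_x$. Almost surely, if the run is infinite and $\sum_k\omega(G_{x_k})=\infty$, then $(x_k,u_k)\in G$ infinitely often.

**Proof** At each iteration $k\ge1$ that is carried out, $\mathbb P((x_k,u_k)\in G\mid\mathcal F_k)\ge\eta\,\omega(G_{x_k})$. By Lévy's extension of the Borel–Cantelli lemma [14, Theorem 12.15], events $E_k\in\mathcal F_{k+1}$ occur infinitely often, almost surely, on the set where $\sum_k\mathbb P(E_k\mid\mathcal F_k)=\infty$. □

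Along a direction of negative curvature, Eq. (7) forces a long step. That step may land near another saddle, however. The next proof shows that the iterates cannot keep moving among strict saddles in this way.

**Theorem 3.2** Let $\eta>0$ and $n\ge2$. Suppose that $f$ is $C^2$ and $\Omega$ is bounded. Almost surely, an infinite run has a cluster point $x^*$ with

$$g(x^*)=0,\qquad\nabla^2f(x^*)\succeq0.$$

**Proof** Assumptions (i)–(ii) hold automatically. Write $H=\nabla^2f$, and let "area" mean $(n-1)$-dimensional Hausdorff measure.

*Step 1: patches.* Let $B$ be an open ball with rational center and radius, and let $e\in\mathbb Q^n$ satisfy $e^{\mathrm T}He<0$ on $\overline B$. Call $\{x\in\overline B:e^{\mathrm T}g(x)=0\}$ a *patch*. It is a compact subset of a $C^1$ hypersurface with normal $He$, so its area is finite. For $c\in\mathbb R$, define the closed set

$$R_c=\{z:\ f(z)=c,\ g(z)=0,\ \operatorname{rank}H(z)\le1\}.$$

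Almost every point of a patch at which $f=c$ belongs to $R_c$. To see this, recall that the derivative of a $C^1$ function vanishes almost everywhere on each level set. Applied to $f$ on the hypersurface, this shows that $g$ is a multiple of $He$ at almost all such points. Then $e^{\mathrm T}g=0$ forces $g=0$. Applied to the components of $g$, it shows that $H$ annihilates the tangent space at almost all of them.

*Step 2: a countable family of events.* Consider the following data:

- a finite union $\Sigma$ of patches;
- an open interval $J$ with rational endpoints, and a rational $r>0$;
- nonempty open sets $U$ and $V$ from fixed countable bases of $\mathbb R^n$ and $\mathbb S$;
- a number $c$ that is either $0$ or one of the countably many values for which $\Sigma\cap\{f=c\}$ has positive area.

Put $Z=(\Sigma\cap f^{-1}(J))\setminus R_c$ and

$$G=\{(x,v)\in U\times(V\cup-V):\ x+\tau v\notin Z\text{ whenever }|\tau|\ge r\}. \tag{11}$$

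The set $Z$ is σ-compact, so $G$ is Borel. There are countably many such sets $G$. Fix an infinite run on which $g_k\to0$ and the conclusion of Lemma 3.2 holds for all of them.

*Step 3: choice of the data.* The cluster set $X$ is nonempty and compact. On $X$ we have $g=0$ and $f=f^*:=\lim f_k$. Also $f_k>f^*$ for every $k$.

Suppose that $H$ has a negative eigenvalue at every point of $X$. Cover $X$ by finitely many balls $B_i$ as in Step 1, with vectors $e_i$ and patches $\Sigma_i$. Let $\Sigma=\bigcup_i\Sigma_i$, and fix $x^*\in X$.

Choose a nonempty open set $V_0\subset\mathbb S$ and a rational $r>0$ such that $v^{\mathrm T}H(x)v<0$ for $v\in V_0$ and $\|x-x^*\|\le3r$. By Eq. (7),

$$\|x_k-x^*\|\le r\ \text{ and }\ u_k\in\pm V_0\quad\Longrightarrow\quad\|s_k\|>2r. \tag{12}$$

Let $T$ consist of the vectors $\pm(z-x^*)/\|z-x^*\|$ for which, for some $i$,

$$z\in\Sigma_i,\qquad\|z-x^*\|\ge r,\qquad(z-x^*)^{\mathrm T}H(z)e_i=0.$$

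The set $T$ is compact. Up to sign, its elements are critical values of the radial projections of the hypersurfaces onto $\mathbb S$. By Sard's theorem [15], the critical values of a $C^1$ map between manifolds of equal dimension form a null set. We can therefore choose $V$ with $\overline V\subset V_0\setminus T$.

Take $c=f^*$ if $\Sigma\cap\{f=f^*\}$ has positive area, and $c=0$ otherwise. By Step 1, the area of $Z$ tends to zero as $J$ shrinks to $f^*$. Radial projection about any point is $(1/r)$-Lipschitz outside the ball of radius $r$ about that point. Hence we can fix $J\ni f^*$ such that $\omega(G_x)\ge\omega(V)/2$ for every $U$ and every $x\in U$.

*Step 4: contradiction.* Let $U$ shrink to $x^*$. Lemma 3.2 and compactness give a subsequence along which

$$x_k\to x^*,\qquad u_k\in\pm V,\qquad u_k\to v,\qquad x_{k+1}\to z\in X,$$

and $x_k+\tau u_k\notin Z$ for $|\tau|\ge r$. By Eq. (12), $z=x^*+\tau^*v$ with $\tau^*\ge2r$.

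Choose $i$ with $z\in B_i$. Then $z\in\Sigma_i$, and $v\notin T$ gives $v^{\mathrm T}H(z)e_i\ne0$. Thus $\tau\mapsto e_i^{\mathrm T}g(x^*+\tau v)$ changes sign at $\tau^*$. It follows that there are points

$$z_k=x_k+\tau_ku_k\in\Sigma_i,\qquad\tau_k\to\tau^*.$$

For large $k$ we have $f(z_k)\in J$ and $z_k\notin Z$, so $z_k\in R_c$. Passing to the limit gives $z\in R_c$. Hence $c=f^*$, and $H(z)$ is negative semidefinite of rank one. Since $H(z)v\neq0$, we obtain $v^{\mathrm T}H(z)v<0$.

Both $z_k$ and $x_{k+1}$ lie on the line $x_k+\mathbb Ru_k$ and tend to $z$. For large $k$, the function $f$ is therefore concave on the segment joining them. Since $g(z_k)=0$, this gives $f_{k+1}\le f(z_k)=f^*$, a contradiction. □

We now turn to saddles that second-order conditions cannot detect.

**Definition 3.1** A point $x^*$ is an *ordinary stationary point of order* $m\ge2$ if

$$g(x^*+v)=\nabla P(v)+o(\|v\|^{m-1}), \tag{13}$$

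where $P$ is a homogeneous polynomial of degree $m$ with $\nabla P(v)\ne0$ for all $v\ne0$. It is an *ordinary saddle* if $P$ takes a negative value.

Integrating Eq. (13) gives $f(x^*+v)=f(x^*)+P(v)+o(\|v\|^m)$. If $P\ge0$, then $P>0$ away from the origin, and $x^*$ is a strict local minimizer. For smooth $f$, order two means a nonsingular Hessian, and every higher order implies a zero Hessian. Ordinary stationary points are isolated stationary points, so there are at most countably many.

**Property (W)** A closed cone $K\ne\{0\}$, not necessarily convex, has Property (W) for $P$ if $P\ge0$ on $K$ and the following holds. For every $a\in K\setminus\{0\}$ and every $d$ with $\nabla P(a)^{\mathrm T}d<0$, there is $\alpha>0$ such that $a+\alpha d\in K$ and

$$P(a+\alpha d)<P(a),\qquad\nabla P(a+\alpha d)^{\mathrm T}d\ge\sigma\nabla P(a)^{\mathrm T}d. \tag{14}$$

**Lemma 3.3** Let $n\ge2$, and let $P$ be homogeneous of degree $2\le m\le5$ with $\nabla P\ne0$ away from the origin. If some cone has Property (W) for $P$, then $P\ge0$ on $\mathbb R^n$.

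**Proof** Let $K$ be such a cone. Every $a\in K\setminus\{0\}$ has a descent direction, so Eq. (14) gives $P(a)>0$.

Suppose that $P(w)<0$. Take a two-dimensional subspace containing $w$ and a nonzero point of $K$. Property (W) is preserved when $P$ and $K$ are restricted to this plane, and we work there from now on. The set $D=K\cap\{P\le1\}$ is compact. Let $C$ be its convex hull, and put $\Gamma(\ell)=\max_{x\in D}\ell^{\mathrm T}x\ge0$ for unit vectors $\ell$.

We claim that if $\Gamma(\ell)>0$ and $a\in D$ attains this maximum, then

$$P(a)=1,\qquad\nabla P(a)=\frac{m}{\Gamma(\ell)}\,\ell. \tag{15}$$

The first equality follows by scaling $a$. If $\nabla P(a)$ and $\ell$ were linearly independent, some $d$ would satisfy $\nabla P(a)^{\mathrm T}d<0<\ell^{\mathrm T}d$. Property (W) would then give a point of $D$ with a larger value of $\ell^{\mathrm T}x$. So the two vectors are parallel, and Euler's identity $a^{\mathrm T}\nabla P(a)=m$ proves Eq. (15).

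It follows that either $\Gamma(\ell)=0$ or $\Gamma(\ell)\ge m/\max_D\|\nabla P\|$. The function $\Gamma$ is continuous on the circle and is not identically zero. Hence it is positive everywhere, and $0$ is an interior point of $C$.

Rescale $w$ by a positive factor so that $w\in\partial C$. A supporting line at $w$ meets $C$ in a segment $[a,b]$. Its endpoints are extreme points of $C$, so they belong to $D$ and satisfy Eq. (15). Since $P(w)<0$, the point $w$ lies strictly between $a$ and $b$.

By Eq. (15), the polynomial $Q(\tau)=P(a+\tau(b-a))-1$ vanishes together with its derivative at $0$ and $1$. Since $m\le5$,

$$Q(\tau)=\tau^2(1-\tau)^2R(\tau),\qquad R\text{ affine}.$$

The polynomial $Q$ is negative somewhere in $(0,1)$, so $R(0)<0$ or $R(1)<0$. After exchanging $a$ and $b$ if necessary, we have

$$(a-b)^{\mathrm T}\nabla^2P(a)(a-b)=2R(0)<0.$$

For $\epsilon>0$ put $d_\epsilon=a-b-\epsilon a$, so that $\nabla P(a)^{\mathrm T}d_\epsilon=-\epsilon m<0$. There is $\tau_0>0$ such that $\tau\mapsto P(a+\tau d_\epsilon)$ is concave on $[0,\tau_0]$ for all small $\epsilon$. The second inequality in Eq. (14) fails on this interval. Property (W) therefore gives $a+\alpha d_\epsilon\in D$ for some $\alpha>\tau_0$.

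By convexity, $a+\tau_0d_\epsilon\in C$. Letting $\epsilon\to0$ gives $a+\tau_0(a-b)\in C$. This is impossible because $a$ is an extreme point of $C$. □

**Theorem 3.3** Let $\eta>0$ and $n\ge2$, and suppose that Assumption (i) holds. Almost surely, no ordinary saddle of order at most five is a cluster point of an infinite run.

**Proof** By countability, it suffices to treat one such saddle. Translate so that $x^*=0$ and $f(0)=0$. Fix an infinite run on which the conclusion of Lemma 3.2 holds for all sets

$$\{x:\ 0<\|x\|<1/j,\ x/\|x\|\in V'\}\times(V\cup-V),$$

where $j\ge1$ and $V,V'$ belong to a countable base of $\mathbb S$.

Suppose that $0$ is a cluster point. Then $f_k>0$ and $r_k:=\|x_k\|>0$ for every $k$. Let $K$ consist of the nonnegative multiples of all limits of $x_k/r_k$ along subsequences with $r_k\to0$. This is a closed cone different from $\{0\}$. Since $f_k>0$, we have $P\ge0$ on $K$.

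We verify Property (W). By homogeneity, it suffices to consider unit vectors $a\in K$ and $d$ with $\nabla P(a)^{\mathrm T}d<0$. Lemma 3.2 gives a subsequence along which

$$r_k\to0,\qquad x_k/r_k\to a,\qquad u_k\to\pm d.$$

By Eq. (13), $g_k/r_k^{m-1}\to\nabla P(a)$. Since $u_k$ is a descent direction, the sign is $+$, and $\nu_k/r_k^{m-1}$ has a positive limit. Eq. (6) and $f_{k+1}>0$ give

$$\rho\,\frac{\|s_k\|}{r_k}\,\frac{\nu_k}{r_k^{m-1}}\le\frac{f_k}{r_k^m}\longrightarrow P(a).$$

Along a further subsequence, $\|s_k\|/r_k\to\alpha\in[0,\infty)$. Then $x_{k+1}/r_k\to a+\alpha d$, so $a+\alpha d\in K$. Rescaling Eqs. (6)–(7) and passing to the limit gives

$$P(a+\alpha d)\le P(a)+\rho\alpha\nabla P(a)^{\mathrm T}d,\qquad\nabla P(a+\alpha d)^{\mathrm T}d\ge\sigma\nabla P(a)^{\mathrm T}d.$$

The second inequality forces $\alpha>0$, so Eq. (14) holds. Lemma 3.3 now gives $P\ge0$, contrary to the definition of a saddle. □

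Theorems 3.1 and 3.3 together give the following.

**Corollary 3.1** Let $\eta>0$ and $n\ge2$, and suppose that Assumptions (i)–(ii) hold. Suppose that each stationary point in $\Omega$ is a local minimizer or an ordinary saddle of order at most five. Then, almost surely, every cluster point of an infinite run is a local minimizer.

**Remark 3.1** Theorems 3.2 and 3.3 remain true if $h_k$ is replaced by any non-anticipating descent direction. The formula for $h_k$ was used only to obtain $g_k\to0$. For $\eta>0$, this also follows from Lemma 3.1 and the bound $\mathbb E\nu_k^2\ge(\eta/n)\,\mathbb E\|g_k\|^2$ for $k\ge1$.

## 4 Test Problems

The four problems below are analyzed exactly, and no numerical experiments are reported. Each objective is smooth and coercive on $\mathbb R^2$, with coordinates $x=(\tau,z)$. The assumptions on $f$ in [1] and in Theorems 3.1–3.3 therefore hold.

### 4.1 A Saddle That Attracts Gradient Descent

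Let $f(x)=\tau^3+z^3+\|x\|^4$. Its stationary points are:

- the global minimizers $(-\frac34,0)$ and $(0,-\frac34)$;
- an ordinary saddle of order two at $(-\frac38,-\frac38)$;
- an ordinary saddle of order three at the origin.

A gradient step of size $\alpha$ multiplies $\tau$ by $1-\alpha(3\tau+4\|x\|^2)$, and similarly for $z$. If the step sizes lie in a fixed compact subset of $(0,\infty)$, gradient descent converges to the origin from every sufficiently small point of the positive quadrant. The origin is second-order stationary.

By Corollary 3.1, when $\eta>0$, an infinite run of RSTTCG(η) from any starting point almost surely has only global minimizers as cluster points.

### 4.2 The Second Spectral Parameter

**Proposition 4.1** Let $\eta=0$ and $\theta_k=\max\{\underline\theta,\ s_k^{\mathrm T}y_k/\|y_k\|^2\}$. There are a smooth coercive function and an infinite run with $\inf_k\|g_k\|>0$. The run is valid for all $0<\rho<\sigma<1$ and all values of $p_k$, and no direction is reversed.

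**Proof** The iterates oscillate along a line, as in Powell's examples [3]. See [4] for related examples with arbitrary Wolfe constants.

Put $\lambda=1/(2\underline\theta)\in(\frac12,1)$ and $q=\frac34$. For $k\ge1$, let $a_k=-\frac78$ if $k$ is odd and $a_k=-9$ if $k$ is even. Take a small $\delta>0$ and define

$$\delta_1=\delta,\qquad\delta_{k+1}=\frac{\delta_k}{\lambda a_k}.$$

Since $0<\delta_{k+2}/\delta_k\le\frac{32}{63}$, we have $\delta_k=O(\delta q^k)$. For $k\ge0$, put $b_k=-\sum_{i>k}\delta_i$ and $v_k=(1,b_k)$. Let $w_1=-1$ and

$$\frac{w_{k+1}}{w_k}=\frac{1+b_{k-1}b_k+a_k(1+b_kb_{k+1})}{1+b_k^2}=(1+a_k)\big(1+O(\delta^2q^{2k})\big). \tag{16}$$

Then $w_k=W_k+O(\delta^2q^{2k})$. Here $W_k=-W,-W/8,W,W/8$ for $k\equiv1,2,3,0\pmod 4$, respectively, and $W=1+O(\delta^2)$.

For the same residues, let $\bar\tau_k=1,2,-1,-2$. Define $x_k=(\tau_k,z_k)$ and prescribe the gradients by

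$$\tau_k=\bar\tau_k+\frac1{k+4},\qquad z_k=-\sum_{j\ge k}b_j(\tau_{j+1}-\tau_j),$$

$$g_0=-\frac{\lambda\delta}{1+b_0b_1}v_0,\qquad g_k=w_k(-b_{k-1},1)\quad(k\ge1).$$

Then $s_k=(\tau_{k+1}-\tau_k)v_k$ and $g_{k+1}^{\mathrm T}s_k=0$, and $s_0$ is a positive multiple of $-g_0$. For $k\ge1$, the numbers $g_k^{\mathrm T}v_k=w_k\delta_k$ have the repeating signs $-,+,+,-$. The increments $\tau_{k+1}-\tau_k$ have the opposite signs, so $g_k^{\mathrm T}s_k<0$.

For small $\delta$, we have $s_k^{\mathrm T}y_k=O(\delta)$ and $\|y_k\|\ge\frac12$, so $\theta_k=\underline\theta$. Eq. (3), together with Eq. (16) for $k\ge1$ and the definition of $g_0$ for $k=0$, gives

$$h_{k+1}=-g_{k+1}+\lambda\frac{y_k^{\mathrm T}g_{k+1}}{y_k^{\mathrm T}v_k}v_k=-g_{k+1}-\frac{w_{k+1}(1+b_kb_{k+1})}{\delta_{k+1}}v_k.$$

This vector is orthogonal to $(-b_{k+1},1)$ and satisfies $g_{k+1}^{\mathrm T}h_{k+1}=-\|g_{k+1}\|^2$. Hence $s_{k+1}$ is a positive multiple of it. With $f_k=\sum_{j\ge k}|g_j^{\mathrm T}s_j|=O(q^k)$, Eqs. (6)–(7) hold.

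It remains to interpolate. Take a smooth coercive function $F$ equal to $W_kz$ on the disc of radius $\frac13$ about each of the four points $(\bar\tau_k,0)$. Then $f_k-F(x_k)$ and $g_k-\nabla F(x_k)$ are $O(q^k)$. The discs of radius $r_k=(k+4)^{-2}$ about the points $x_k$ are disjoint. Let $\psi$ be smooth, supported in the unit disc and equal to $1$ near $0$. Put

$$f(x)=F(x)+\sum_{k\ge0}\psi\Big(\frac{x-x_k}{r_k}\Big)\Big[f_k-F(x_k)+(g_k-\nabla F(x_k))^{\mathrm T}(x-x_k)\Big].$$

The series converges uniformly together with all its derivatives. So $f$ is smooth and coercive, and it has the prescribed values and gradients. Finally, $\liminf\|g_k\|=W/8>0$ and no $g_k$ vanishes. □

Thus [1, Theorem 3.2] is false for the second variant of the algorithm as stated there.

### 4.3 A Strict Saddle among the Cluster Points

**Proposition 4.2** Let $\eta>0$. There are a smooth coercive function, a starting point and a non-anticipating strong Wolfe search such that, almost surely, the run is infinite and has a strict saddle as a cluster point.

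**Proof** Take a smooth coercive $f$ equal to $\psi(\tau)-z^2$ for $\|x\|\le1$ and to $\varphi(\|x\|)$ for $\|x\|\ge2$. For each $j\ge2$, we require that:

- $\varphi$ has a nondegenerate local minimum at $r_j=2+1/j$, with value $e^{-2j}$;
- $\psi$ has a nondegenerate local maximum at $1/j$, with value $e^{-2j-1}$.

Sums of disjoint bumps with widths of order $j^{-2}$ provide such smooth functions. The points $a_j=(1/j,0)$ are nondegenerate local maximizers of $f$. They tend to the origin, which is a strict saddle.

Stage $j$ begins in a thin annulus $r_j<\|x\|<r_j'$ on which $\varphi'>0$, and we start in stage $2$. By default, the search takes the step $\bar\alpha_k$ of Section 2. The slope is negative along the whole of this step, so the iterate stays in the annulus.

Fix a small disc about $a_j$. If the search ray meets this disc but misses $a_j$, then $f$ has a local maximizer along the ray near $a_j$. This point has nonzero gradient and satisfies Eq. (7). It also satisfies Eq. (6) once $\|g_k\|$ is small enough. The search takes it whenever it is admissible. Rays from the annulus toward the disc are descent rays, so Theorem 3.1 and Lemma 3.2 show that this happens eventually, almost surely.

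Choose the disc so small that the new point has value close to $e^{-2j-1}$ and a sufficiently small gradient. Every descent ray from that point then satisfies Eq. (6) strictly where it crosses the circle $\|x\|=r_{j+1}$. The gradient vanishes on this circle, so points just beyond it satisfy both Wolfe conditions. The search takes one of them, and stage $j+1$ begins.

Almost surely, all stages are completed. If the discs shrink fast enough, the origin is a cluster point. □

### 4.4 A Saddle of Order Six

**Proposition 4.3** Let $\rho\le\sigma/6$. There are a smooth coercive function with an ordinary saddle of order six at $0$, a starting point and a non-anticipating strong Wolfe search with the following property. For every sequence of descent directions, the run is infinite, and $\liminf\|g_k\|=0$ implies $x_k\to0$.

**Proof** Let

$$P(\tau,z)=\tau^6+z^6+729\,\tau^2z^2(\tau^2-3\tau z+z^2).$$

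Then $P(1,1)<0$. By Euler's identity, a nonzero critical point would satisfy $P=0$, and hence $\tau z\ne0$. With $\zeta=\tau/z+z/\tau$, we have

$$P=\tau^3z^3(\zeta^3+726\zeta-2187).$$

The cubic has one real root. This root is simple and exceeds $2$, and $\nabla\zeta\ne0$ where $\zeta>2$. Thus $P$ has no nonzero critical point. Let $f$ be smooth and coercive, with $f=P$ on $\|x\|\le2$.

Define

$$K_0=\{\min(|\tau|,|z|)\le\tfrac14\max(|\tau|,|z|)\},\qquad D=K_0\cap\{P\le1\},$$

and let $C$ be the convex hull of $D$. On $K_0$ we have $P\ge\tau^6+z^6$, so $C$ is compact and lies in $\|x\|<2$. Since $D$ contains $(\pm1,0)$ and $(0,\pm1)$, the set $C$ contains $\{|\tau|+|z|\le1\}$.

On $\partial K_0$ we have $P\ge\frac{729}{64}\max(|\tau|,|z|)^6$. Hence $|\tau|+|z|\le\frac56$ on $D\cap\partial K_0$, and every extreme point $a$ of $C$ lies in the interior of $K_0$. By the Lagrange multiplier rule, $P(a)=1$ and every outer normal of $C$ at $a$ is a positive multiple of $\nabla P(a)$. All other boundary points lie in the relative interiors of edges. So $C$ has a unique supporting line at each boundary point.

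Let $\|\cdot\|_C$ be the norm with unit ball $C$. Then $F=\|\cdot\|_C^6$ is convex and $C^1$. Let $E$ be the union of the rays through the extreme points of $C$. By homogeneity and Euler's identity,

$$F=f\quad\text{and}\quad\nabla F=g\qquad\text{on }E\cap C. \tag{17}$$

The complement of $E$ consists of open sectors on which $\|\cdot\|_C$ is linear.

Let $x\in E\cap C$ be nonzero, let $d$ be a descent direction, and put $\phi(\alpha)=F(x+\alpha d)$. Let $\alpha'$ be the first point with $\phi'(\alpha')=\sigma\phi'(0)$, so that

$$\phi(\alpha')-\phi(0)\le\sigma\alpha'\phi'(0).$$

If $x+\alpha'd\in E$, put $\alpha''=\alpha'$. Otherwise, $l(\alpha)=\|x+\alpha d\|_C$ is affine and strictly decreasing from $\alpha'$ until the ray leaves the current sector. This happens at a finite $\alpha''$, and $x+\alpha''d\in E$. In both cases $|\phi'(\alpha'')|\le\sigma|\phi'(0)|$, and

$$\phi(\alpha')-\phi(\alpha'')\ge l(\alpha')^5\big(l(\alpha')-l(\alpha'')\big)=\frac\sigma6(\alpha''-\alpha')|\phi'(0)|.$$

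Hence $\phi(\alpha'')-\phi(0)\le\frac\sigma6\alpha''\phi'(0)$, and the new point lies in $E\cap C$. By Eq. (17), $\alpha''$ is a strong Wolfe step for $f$.

The new point is nonzero. Indeed, if $d$ points at the origin, then $\alpha''=\alpha'$ and the slope there is nonzero.

Start at an extreme point of $C$ and always take the step $\alpha''$. The run stays in $C\setminus\{0\}$, which contains no stationary point. If $\liminf\|g_k\|=0$, a subsequence tends to $0$. Since $F(x_k)$ decreases, the whole sequence does. □

The condition $\rho\le\sigma/6$ includes the values $\rho=0.1$ and $\sigma=0.6$ used in [1].

## 5 Conclusion

For functions bounded below with Lipschitz gradient, the first RSTTCG variant with a sign correction has square summable gradients and needs $O(\varepsilon^{-2})$ iterations. The second variant need not converge. With occasional random directions and $n\ge2$, an infinite run under any non-anticipating strong Wolfe search almost surely avoids ordinary saddles of order at most five. If $f$ is $C^2$ with a bounded level set, it also almost surely has a second-order stationary cluster point. When $\rho\le\sigma/6$, no choice of descent directions gives the same avoidance guarantee at order six.

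The complexity bound counts iterations rather than evaluations within the line search. The saddle point results are asymptotic and give no escape time. They do not cover saddles whose Hessian is positive semidefinite, singular and nonzero, such as that of $\tau^3+z^2$.
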